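\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KN}{K_{\mathrm{NSS}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Capacity Analysis of the Nearest Subspace Classifier:\\ A Square-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nearest subspace classifier (NSS) replaces each bounded class by an unbounded affine subspace. This paper studies how many classes it can still tell apart. The classes are $d$-dimensional discs of radius $M$, centered in the unit ball of $\R^D$ and thickened by noise of size $\sigma$. A construction shows that NSS resolves as many classes as the Bayes rule, up to a factor $\sigma^{o(1)}$, whenever $M\ge\sigma^{1-2^{-(D-d)}}$. For hyperplanes the resulting threshold $M=\sqrt\sigma$ is proved to be sharp, and in the plane the exponent of the capacity is determined for every $M$. The planar construction consists of $\delta^{-3/2+o(1)}$ segments of length $\sqrt\delta$, each at distance at least $\delta$ from the lines through all the others. This number was previously attained only with points in place of segments, and neither exponent can be improved.

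\medskip\noindent
\textbf{Keywords:} Nearest Subspace, Classification, Capacity, Minimal Distance Problem
\end{abstract}

\section{Introduction\label{sec:intro}}
A classifier assigns one of $K$ labels to an observation. When $K$ is large, as in face recognition, one may ask how many labels a given method can support at a given noise level.

Formally, let $(X,Y)$ be a random pair in $\R^D\times\{1,\dots,K\}$. The risk of a rule $f$ is $R(f)=\bbP[f(X)\ne Y]$, and the Bayes risk $R^*$ is the smallest risk of any rule. Once the shape of the classes is fixed, the \emph{capacity} of a method is the largest number of classes that can be placed in a bounded region while its risk stays small.

The nearest subspace classifier (NSS) goes back to CLAFIC~\cite{clafic}. It fits an affine subspace to each class by principal components and returns the label of the closest one. Wang~\cite{Wang} studied its consistency when each class is uniform on a disc and Gaussian in the orthogonal directions. Huang, Qiu and Calderbank~\cite{HQC} related its two-class error to principal angles. Nokleby, Rodrigues and Calderbank~\cite{NRC} studied classification capacity for Gaussian subspace models whose densities are known to the classifier.

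In Wang's model NSS faces an obstacle that the Bayes rule does not. For the Bayes rule it is enough that the thickened discs be disjoint. For NSS each disc must also stay away from the \emph{extensions} of the other discs. If the classes fill a fixed fraction of the region, their extensions cover it about $M^{-d}$ times over, where $M$ is the radius of a disc. One might therefore expect NSS to lose a power of $M$ in capacity.

In this paper we show that the loss can be avoided as soon as $M\ge\sqrt\sigma$, where $\sigma$ is the noise level, and for still smaller $M$ in higher codimension. For hyperplanes we also show that a polynomial loss is unavoidable when $M$ is polynomially smaller than $\sqrt\sigma$. The construction is the main contribution. It is elementary, and it strengthens Pohoata's recent solution of the minimal distance problem~\cite{Pohoata}. The converse is deduced from an incidence theorem of Cohen, Pohoata and Zakharov~\cite{CPZ}. Section~\ref{sec:main} states the results, and Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove them.

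\section{The NSS Algorithm and its Capacity\label{sec:main}}
Fix integers $1\le d<D$, write $m=D-d$, and assume throughout that
\[
\sigma\sqrt{d+2}<M\le1 .
\]
A \emph{placement} consists of $K$ distinct $d$-dimensional affine subspaces $L_k\subset\R^D$ and centers $u_k\in L_k\cap\cB(0,1)$. The label $Y$ is uniform on $\{1,\dots,K\}$. Given $Y=k$,
\begin{equation}\label{eq:model}
X=U+\sigma Z,
\end{equation}
where $U$ is uniform on the disc $L_k\cap\cB(u_k,M)$ and $Z$ is an independent standard Gaussian vector in the $m$ directions orthogonal to $L_k$. This is the model of~\cite[Theorem~1]{Wang}.

\subsection{The NSS Algorithm}
From $n$ independent labelled samples, NSS forms the affine subspace $\hat L_k$ that passes through the sample mean of class $k$ along its $d$ leading principal directions. It outputs
\[
\hat f_n(x)=\argmin_k\dist(x,\hat L_k).
\]
The variance of class $k$ is $M^2/(d+2)$ in each direction along $L_k$, which exceeds the variance $\sigma^2$ across it. Hence $\hat L_k\to L_k$ almost surely. Since the $L_k$ are distinct and $X$ has a density, ties between the distances $\dist(X,L_k)$ have probability zero. By dominated convergence,
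\[
R(\hat f_n)\to R_\infty:=\bbP\big[\argmin_k\dist(X,L_k)\ne Y\big]\quad\text{a.s.}
\]

\subsection{The Main Theorems}
Fix a tolerance $\eta\in(0,1/2)$. Constants may depend on $D$ and $\eta$, and $A\asymp A'$ means that $A/A'$ lies between two such positive constants.

\begin{mydef}[Capacity]
The Bayes capacity $K^*$ is the largest $K$ for which some placement has $R^*\le\eta$. The NSS capacity $\KN$ is the largest $K$ for which some placement has $R_\infty\le\eta$.
\end{mydef}

Clearly $\KN\le K^*$. Our main theorem gives a range in which the two nearly agree.

\begin{thm}\label{thm:lower}
For all sufficiently small $\sigma$, uniformly in $M$, we have $K^*\asymp\sigma^{-m}M^{-d}$ and
\[
\KN\ \ge\ \sigma^{-m}\max\big\{M,\ \sigma^{1-2^{-m}}\big\}^{-d}
\exp\Big(-C\big(\log\tfrac1\sigma\big)^{3/4}\log\log\tfrac1\sigma\Big).
\]
\end{thm}

For hyperplanes this range cannot be enlarged by any power of $\sigma$.

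\begin{thm}\label{thm:upper}
Let $d=D-1$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
\KN\ \le\ C_\varepsilon\,\sigma^{-1-\varepsilon}M^{-d}\cdot\frac{M}{\sqrt\sigma}.
\]
\end{thm}

The following is immediate from the two theorems.

\begin{cor}\label{cor}
Let $d=D-1$ and $M=\sigma^\theta$ with $0\le\theta<1$ fixed, and let $\sigma\to0$. Then $\KN=\sigma^{o(1)}K^*$ if and only if $\theta\le1/2$. When $D=2$,
\[
K^*\asymp\sigma^{-1-\theta},\qquad \KN=\sigma^{-1-\min\{\theta,1/2\}+o(1)}.
\]
\end{cor}

\subsection{Discussions}
\paragraph{Consistency.} Theorem~1 of~\cite{Wang} asserts that $R_\infty=R^*$ in the model~\eqref{eq:model}. Its proof writes the class densities without the indicator of the disc, and the assertion fails when the indicator is kept. For example, take the two coordinate axes in $\R^2$, with both centers at the origin. On $\{|x_1|>M>|x_2|\}$ the first class has density zero and the second does not, yet the first axis is nearer.

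Our results measure how much of the assertion can be recovered. For hyperplanes with $\theta>1/2$, there is a polynomial range of $K$ in which some placements have $R^*\to0$, while \emph{every} placement has $R_\infty\ge1/2-o(1)$. For $\theta\le1/2$ there is no such range.

\paragraph{Point--line configurations.} The case $M\asymp\sigma$ is a form of the minimal distance problem. This asks for many points in the unit square, each with a line through it, such that every point is at distance at least $\delta$ from the other lines. At most $\delta^{-3/2-o(1)}$ points are possible~\cite{CPZ}. After the work of Hunter, Pohoata, Verstra\"ete and Zhang~\cite{HPVZ}, Pohoata~\cite{Pohoata} attained the exponent $3/2$ using totally real number fields. Flattening and stacking his configuration gives $\sigma^{-1}M^{-1/2+o(1)}$ classes. At $M=\sqrt\sigma$ this has exponent $5/4$, whereas Corollary~\ref{cor} gives $3/2$.

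Lemma~\ref{lem:tiles} below keeps the count $\delta^{-3/2+o(1)}$ and replaces the points by segments of length $\sqrt\delta$. Their $\delta$-neighborhoods have total area $\delta^{o(1)}$, so the segments cannot be made polynomially longer. Placing $\delta$-spaced points on them shows that the incidence bound of~\cite[Corollary~1.3]{CPZ} is sharp even for $\delta^{-2+o(1)}$ separated points. For lines in $\R^D$, the construction in~\cite{HPVZ} falls short of the packing exponent $D$ by $O(1/\log D)$, and the one in Section~\ref{sec:proof1} falls short by $2^{1-D}$.

\paragraph{Origin of the construction.} Using strict convexity on vectors of digits is Behrend's idea~\cite{Behrend}. The tangent identity for a parabola is used in~\cite{HPVZ}. Pohoata~\cite{Pohoata} observed that a single linear constraint can turn this identity into a sum of many squares. The new step here is to apply such constraints in an interleaved sequence. Each constraint forces some digits of two positions to agree, and this agreement makes room for the next constraint. As a result, almost all digits of the position remain free.

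\section{Proof of Theorem~\ref{thm:lower}\label{sec:proof1}}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\T$ for the distance to the nearest integer.

A \emph{tile} of codimension $c$ is a pair $(S,h)$. Here $S\subset[0,1]^d$ is an axis-parallel cube, and $h:\R^d\to\R^c$ is an affine map whose linear part has entries in $[0,1]$. The graph of $h$ will be the subspace of a class, and the disc will lie above $S$. A family of tiles is \emph{$\delta$-separated} if any two different members $(S,h)$ and $(S',h')$ satisfy
\[
\|h'(x)-h(x)\|_\infty\ge\delta\qquad\text{for all }x\in S'.
\]

Let $s\ge3$, $J\ge1$ and $Q\ge8ds$ be integers, and put
\[
N=ds,\qquad B=Q^{s+2},\qquad T=2J+s.
\]
A \emph{digit array} is a family $z=(z_{j,i})$, $1\le j\le J$, $1\le i\le s$, of vectors in $\Z^d$ whose coordinates are multiples of $4N$ in $[0,Q)$. We set $z_{j,i}=0$ for all other indices. There are at least $(Q/4N)^{NJ}$ arrays. The \emph{position} and \emph{slope} of $z$ are
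\[
x(z)=\sum_{j,i}z_{j,i}\,Q^{s-i}B^{-j},\qquad
a(z)=\sum_{j,i}z_{j,i}\,Q^{i-1}B^{-j-i}.
\]
The coordinates of $x(z)$ lie in $[0,2Q^{-2}]$.

The \emph{level} of an index $(j,i)$ is $2j+i$, which is at most $T$. Split $a(z)=a_{<t}(z)+a_{\ge t}(z)$ according to level. Each coordinate of $a_{\ge t}(z)$ is nonnegative and at most
\begin{equation}\label{eq:tail}
\sum_{2j+i\ge t}B^{-(2j+i)/2}\big(Q/\sqrt B\big)^i
\le\sum_{r\ge0}B^{-(t+r)/2}\sum_{i\ge1}4^{-i}\le B^{-t/2}.
\end{equation}
In particular $a(z)\in[0,1]^d$.

For an index $(j,i)$ with $1\le j\le J$ and $1\le i\le s$, define
\[
\xi_{j,i}=\sum_{r\ge0}Q^{-r}z_{j,i+r},\qquad
\alpha_{j,i}=\sum_{r\ge0}Q^{-r}z_{j+r,i-r}.
\]
Both vectors lie in $z_{j,i}+[0,1)^d\subset[0,Q)^d$. Let $\xi_t(z)$ and $\alpha_t(z)$ be their concatenations over the indices of level $t$. These have at most $N$ coordinates. Finally, for $1\le t\le T$, define the phase
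\[
\varphi_t(z)=B^{t-1}\langle a_{<t}(z),x(z)\rangle+\tfrac12Q^{-3}\|\xi_t(z)\|^2 .
\]

\subsection{Two Lemmas}
The first lemma shows that the lowest level at which two arrays differ can be detected modulo $1$.

\begin{lemma}\label{lem:digits}
Let $z\ne z'$ be digit arrays, and let $t$ be the lowest level at which they differ. Then
\[
\big\|B^{t-1}\langle a(z),x(z')-x(z)\rangle-\varphi_t(z')+\varphi_t(z)\big\|_\T\ \ge\ 30\,Q^{-3}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_t(z)$, $\xi'=\xi_t(z')$ and $\alpha=\alpha_t(z)$. Since $a_{<t}(z)=a_{<t}(z')$, the quantity inside the norm equals
\begin{equation}\label{eq:reduced}
W-\tfrac12Q^{-3}\big(\|\xi'\|^2-\|\xi\|^2\big),\qquad
W=B^{t-1}\langle a_{\ge t}(z),x(z')-x(z)\rangle .
\end{equation}
Expand $W$ as a sum over pairs of indices $(j,i)$ and $(j',i')$, both of level at least $t$. For such a pair put
\[
r=2j+i-t\ge0,\qquad r'=2j'+i'-t\ge0,\qquad e=j+i+j'-t .
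\]
Then $i-i'=2e-r-r'$. The pair contributes the integer $\langle z_{j,i},\,z'_{j',i'}-z_{j',i'}\rangle$ multiplied by
\begin{equation}\label{eq:weight}
Q^{s-1+i-i'}B^{-1-e}\ =\ Q^{-3-r-r'-se}.
\end{equation}
We distinguish three cases.

\emph{Case $e\le-1$.} Since $i-i'\ge1-s$, the left side of~\eqref{eq:weight} is an integer. These terms vanish modulo $1$.

\emph{Case $e\ge1$.} The pair is determined by $(i,r,r',e)$, and the inner product has absolute value at most $dQ^2$. The total contribution is therefore at most
\[
s\cdot dQ^2\cdot Q^{-3}\Big(\sum_{r\ge0}Q^{-r}\Big)^2\sum_{e\ge1}Q^{-se}
\le8NQ^{-1-s}\le Q^{-3}
\]
in absolute value.

\emph{Case $e=0$.} Put $i_0=t-2j'$. Then $(j,i)=(j'+r,\,i_0-r)$ and $i'=i_0+r'$. As $1\le i\le i_0\le i'\le s$, the pair $(j',i_0)$ is an index of level $t$. Conversely, every pair obtained in this way from an index of level $t$ and integers $r,r'\ge0$ has $e=0$. By~\eqref{eq:weight}, these terms add up to exactly $Q^{-3}\langle\alpha,\xi'-\xi\rangle$.

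Let $\rho=\|\xi'-\xi\|$. The three cases show that~\eqref{eq:reduced} is congruent modulo $1$ to
\begin{equation}\label{eq:square}
Q^{-3}\Big(-\tfrac12\rho^2+\langle\alpha-\xi,\xi'-\xi\rangle+\omega\Big),\qquad|\omega|\le1 .
\end{equation}
Some coordinate of a digit of level $t$ differs between $z$ and $z'$ by at least $4N$. Since $N\ge3$, this gives $\rho\ge4N-1\ge\max\{11,6\sqrt N\}$. Also $\|\alpha-\xi\|\le\sqrt N$, so
\[
|\langle\alpha-\xi,\xi'-\xi\rangle+\omega|\le\tfrac16\rho^2+\tfrac1{12}\rho^2=\tfrac14\rho^2 .
\]
Finally $\rho^2\le NQ^2\le Q^3/8$. Thus the absolute value of~\eqref{eq:square} is at least $Q^{-3}\rho^2/4\ge30Q^{-3}$ and less than $1/2$.
\end{proof}

The second lemma turns this into a nearly space-filling family of tiles. For $0<\delta\le1$ let $\Lambda=3+\log(1/\delta)$ and $\Omega(\delta)=\exp(C_d\,\Lambda^{3/4}\log\Lambda)$, where $C_d$ is a sufficiently large constant.

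\begin{lemma}\label{lem:tiles}
For every $0<\delta\le1$ and every integer $H\ge1$, there is a $\delta$-separated family of at least $H\delta^{-1-d/2}/\Omega(\delta)$ tiles $(S,h)$ of codimension one. Each cube $S$ has side $\sqrt\delta$, and $0\le h\le H+d$ on $S$.
\end{lemma}

\begin{proof}
If $\delta$ is bounded below in terms of $d$, take a single cube with the constant maps $0,1,\dots,H-1$ and enlarge $C_d$. So assume that $\delta$ is small. Let $s=\lfloor\Lambda^{1/4}\rfloor$ and $Q=2^s$, and let $J$ be the largest integer with $B^{-(2J+s)}\ge\delta$. These parameters are admissible, and
\[
B^{-T-2}<\delta\le B^{-T},\qquad \log B\asymp J\asymp T\asymp s^2 .
\]

Call $y\in B^{-T}\Z\cap[0,H)$ a \emph{height} for the array $z$ if
\begin{equation}\label{eq:height}
\|B^{t-1}y-\varphi_t(z)\|_\T\le Q^{-3}\qquad\text{for }t=1,\dots,T.
\end{equation}
For each array $z$ and each of its heights $y$, take the tile
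\[
S=x(z)+[0,\sqrt\delta]^d,\qquad h(x)=y+\langle a(z),x-x(z)\rangle .
\]
Then $S\subset[0,1]^d$, and $0\le h\le H+d$ on $S$.

\emph{Separation.} Consider the tiles of two different pairs $(z,y)$ and $(z',y')$. If $z=z'$, then $|h'-h|=|y'-y|\ge B^{-T}\ge\delta$ everywhere. Otherwise let $t$ be the lowest level at which $z$ and $z'$ differ, and put
\[
\Delta=y'-y-\langle a(z),x(z')-x(z)\rangle .
\]
By Lemma~\ref{lem:digits} and~\eqref{eq:height}, $\|B^{t-1}\Delta\|_\T\ge28Q^{-3}$. Hence
\[
|\Delta|\ge28Q^{s-1}B^{-t}\ge(d+1)B^{-t}.
\]
A point of $S'$ has the form $x=x(z')+v$ with $\|v\|_\infty\le\sqrt\delta\le B^{-t/2}$. By~\eqref{eq:tail}, $\|a(z')-a(z)\|_\infty\le B^{-t/2}$. Therefore
\[
|h'(x)-h(x)|=|\Delta+\langle a(z')-a(z),v\rangle|\ge(d+1)B^{-t}-dB^{-t}\ge\delta .
\]

\emph{Counting.} Write the fractional part of $y$ as $\sum_{t=1}^Ty_tB^{-t}$ with integers $0\le y_t<B$. The fractional part of $B^{t-1}y$ lies in $[y_t/B,(y_t+1)/B)$, whatever the other digits are. An arc of length $2Q^{-3}$ in $\R/\Z$ contains at least $BQ^{-3}$ of these intervals. So each array has at least $H(BQ^{-3})^T$ heights, and the number of tiles is at least
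\[
H(BQ^{-3})^T(Q/4N)^{NJ}=H\,B^{T+dJ}\,Q^{-3T-2dJ}\,(4N)^{-NJ}.
\]
On the other hand,
\[
\delta^{-1-d/2}\le B^{(T+2)(1+d/2)}=B^{T+dJ}B^{ds/2+d+2}.
\]
The number of tiles thus falls short of $H\delta^{-1-d/2}$ by a factor of at most
\[
B^{ds/2+d+2}\,Q^{3T+2dJ}\,(4N)^{NJ}=\exp\big(O(s^3\log s)\big)\le\Omega(\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $\kappa\ge1$ with $\bbP[\|Z\|\ge\kappa]\le\eta$.

\paragraph{The Bayes capacity.} Each class density $g_k$ is at most $C\sigma^{-m}M^{-d}$, and $\bbP[\|X\|>3]\le1/4$ for small $\sigma$. If $R^*\le\eta$, then
\[
\frac12\le1-R^*=\frac1K\int\max_kg_k\le\frac14+\frac{C\operatorname{vol}\cB(0,3)}{K\sigma^mM^d},
\]
so $K=O(\sigma^{-m}M^{-d})$.

Conversely, take all subspaces parallel to $\R^d\times\{0\}$. Put the centers at the points of $(3M\Z)^d\times(4\kappa\sigma\Z)^m$ in $\cB(0,1/2)$, and move them slightly so that the subspaces are distinct. The boxes $u_k+[-M,M]^d\times[-\kappa\sigma,\kappa\sigma]^m$ are disjoint, and each holds at least $1-\eta$ of its class. Hence $K^*\asymp\sigma^{-m}M^{-d}$.

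\paragraph{Tiles of codimension $m$.} If $2D^2M>1$, the required bound on $\KN$ follows by taking parallel subspaces centered at the points of $\{0\}\times(2\kappa\sigma\Z)^m$ in the unit ball. Otherwise put
\[
\delta=2D^3\kappa\sigma,\qquad \ell=\max\{2D^2M,\ \delta^{1-2^{-m}}\}\le1 .
\]
Define $\bar\delta\in[\delta,1]$ by $\ell=\bar\delta^{\,1-2^{-m}}$, and let $\ell_c=\bar\delta^{\,1-2^{-c}}$, so that $\ell_0=1$ and $\ell_m=\ell$. For $1\le c\le m$ put
\[
\delta_c=(\ell_c/\ell_{c-1})^2=\bar\delta/\ell_{c-1}\in[\delta,1],\qquad
v_c=\delta/\delta_c\le\ell_{c-1}.
\]

We build a $\delta$-separated family of codimension $c$, with cubes of side $\ell_c$, by induction on $c$. For $c=0$ take the unit cube with the empty map. At step $c$, apply Lemma~\ref{lem:tiles} with $\delta_c$ and $H=\lfloor1/v_c\rfloor$. Replace each existing tile $(b+[0,\ell_{c-1}]^d,\,h)$ by all the tiles
\[
\Big(b+\ell_{c-1}S_0,\ \ x\mapsto\big(h(x),\ v_c\,h_0((x-b)/\ell_{c-1})\big)\Big),
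\]
where $(S_0,h_0)$ ranges over the family given by the lemma. The new cubes have side $\ell_c$. The new coordinate has slopes in $[0,1]$ because $v_c\le\ell_{c-1}$, and its values on the new cube lie in $[0,1+d]$.

Two new tiles with different parents are separated by the first $c-1$ coordinates, since each cube lies in the cube of its parent. Two with the same parent are separated by $v_c\delta_c=\delta$ in the last coordinate. The number of tiles is multiplied by at least
\[
\frac{\delta_c^{-1-d/2}}{2v_c\,\Omega(\delta_c)}\ \ge\ \frac{(\ell_{c-1}/\ell_c)^d}{2\delta\,\Omega(\delta)} .
\]
After $m$ steps we have $K\ge\delta^{-m}\ell^{-d}(2\Omega(\delta))^{-m}$ tiles, which is the number claimed in the theorem.

\paragraph{From tiles to classes.} For each final tile $(S,h)$, take the graph of $h$ as a subspace. In it take the disc of radius $D^2M$ centered above the center of $S$. Since $\ell\ge2D^2M$, the whole disc lies above $S$.

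Each function $(x,y)\mapsto y_c-h_c(x)$ vanishes on the graph of $h$ and has Lipschitz constant at most $\sqrt{1+d}\le D$. By separation, every disc is at distance at least $\delta/D$ from all the other subspaces. The centers lie in $[0,D]^D\subset\cB(0,D^2)$.

Shrink the configuration by the factor $D^2$. This gives a placement with discs of radius $M$, each at distance at least $\delta/D^3=2\kappa\sigma$ from the other subspaces. If $Y=k$ and $\|Z\|<\kappa$, then for every $j\ne k$,
\[
\dist(X,L_j)\ge2\kappa\sigma-\sigma\|Z\|>\sigma\|Z\|=\dist(X,L_k).
\]
Hence $R_\infty\le\eta$. \qed

\section{Proof of Theorem~\ref{thm:upper}\label{sec:proof2}}
We use one published result.

\begin{lemma}[Cohen, Pohoata and Zakharov {\cite[Theorem~1.1]{CPZ}}]\label{lem:cpz}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $0<\delta\le1$, let $p_1,\dots,p_q\in[0,1]^2$, and let $l_k$ be a line through $p_k$. If $\dist(p_k,l_j)\ge\delta$ for all $j\ne k$, then $q\le C_\varepsilon\delta^{-3/2-\varepsilon}$.
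\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a placement of $K$ hyperplanes with $R_\infty\le\eta$, and let $\nu_k$ be a unit normal of $L_k$. Put $\beta=1/2-\eta$, and choose $\tau>0$ with $\bbP[\|Z\|<\tau]=\beta$. Let $G_k$ be the compact set of points of the $k$th disc that are at distance at least $\tau\sigma$ from every $L_j$, $j\ne k$. We first show that these sets are large.

The reflected point $U-\sigma Z$ has the same joint law with $Y$ as $U+\sigma Z$. So, with probability at least $1-2\eta-\beta=\beta$, we have $\|Z\|\ge\tau$ and both points are strictly nearer to $L_Y$ than to any other hyperplane. On this event let $\psi$ be the signed distance to some $L_j$, $j\ne Y$. Then
\[
|\psi(U\pm\sigma Z)|>\sigma\|Z\|.
\]
Since $\psi$ is $1$-Lipschitz, these two values have the same sign. Since $\psi$ is affine, $|\psi(U)|>\tau\sigma$. Thus $\bbP[U\in G_Y]\ge\beta$, and for a constant $c_1>0$,
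\[
\sum_k\operatorname{vol}_d(G_k)\ge c_1KM^d .
\]

Each $\nu_k$ has a coordinate of absolute value at least $D^{-1/2}$. After permuting coordinates, we may assume that the classes for which this holds in the last coordinate carry at least $1/D$ of the above sum. Keep only those classes.

Write points as $(x_1,w,x_D)$ with $w\in\R^{D-2}$, and let $V_k\subset[-2,2]^{D-2}$ be the set of values of $w$ on $G_k$. Dropping $x_D$ reduces the volume of $G_k$ by a factor of at most $\sqrt D$. The coordinate $x_1$ ranges over an interval of length at most $2M$. Hence
\[
\operatorname{vol}_{D-2}(V_k)\ge\frac{\operatorname{vol}_d(G_k)}{2M\sqrt D},
\]
where $\operatorname{vol}_0$ is counting measure. By averaging, some $w$ lies in at least $c_2KM^{d-1}$ of the sets $V_k$, for a constant $c_2>0$.

Consider the plane $\Pi=\R\times\{w\}\times\R$. For each of these classes choose $p_k\in G_k\cap\Pi$. The set $l_k=L_k\cap\Pi$ is a line through $p_k$, because the last coordinate of $\nu_k$ is nonzero. The points lie in a square of side $4$, and
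\[
\dist(p_k,l_j)\ge\dist(p_k,L_j)\ge\tau\sigma\qquad(j\ne k).
\]
After rescaling, Lemma~\ref{lem:cpz} gives $KM^{d-1}\le C_\varepsilon\sigma^{-3/2-\varepsilon}$, which is the claim.
\end{proof}

\section{Conclusion}
We compared the number of classes that NSS and the Bayes rule can resolve in the disc model. The two have the same exponent when $M\ge\sigma^{1-2^{-m}}$. In codimension one this threshold is sharp, and in the plane the exponent is determined on both sides of it. The results concern the best placement, in fixed dimension and in the limits of many samples and small noise. They make no claim about typical placements.

Two questions remain. First, we do not know whether the threshold $\sigma^{1-2^{-m}}$ is sharp when $m\ge2$. For lines in $\R^3$ it is $\sigma^{3/4}$. Second, the factor lost in Theorem~\ref{thm:lower} is subpolynomial but unbounded. It would be interesting to decide whether $\KN\asymp K^*$ for hyperplanes when $M=\sigma^\theta$ with $0<\theta<1/2$.

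\end{document}
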